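\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\sc Proof}: }
\newcommand{\fin}{\quad$\Box$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1:} }

\begin{document}

\begin{center}
{\Large Optimal multiple stopping with few decisions\\[3pt]
in the Bachelier and Black--Scholes markets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider options on $d$ correlated assets in which each asset is exercised at
its own stopping time, and which pay the largest gain among finitely many
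portfolios of zero initial cost. The interest rate is zero, and the market is
Bachelier, or Black--Scholes with $\sigma_i^2T\le1$. The reduction of Kobylanski,
Quenez and Rouy-Mironescu solves this problem through $d$ nested levels of
decision. We show that $O(\sqrt d/\eps^2)$ fixed exercise dates always yield a
fraction $1-\eps$ of the price. We then give examples in which
$o(\sqrt d/\log^3d)$ decisions, taken at arbitrary stopping times, yield a
vanishing fraction of it. In the Bachelier market, the largest ratio between the
price and the best value of deterministic exercise dates has exact order
$d^{1/8}$. With $n\le\sqrt d$ decisions it is $(\sqrt d/n)^{1/4}$, up to a
logarithmic factor. In the Black--Scholes market the first ratio is
$d^{1/8+o(1)}$.
\end{abstract}

\noindent{\bf Key words:} Optimal multiple stopping; exchange option; Bermudan
approximation; adaptivity gap; Bernoulli processes.

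\medskip
\noindent{\bf AMS subject classifications:} 60G40, 60G15, 91G20.

\section*{Introduction}

This work asks how many successive decisions the holder of an option with $d$
exercise times has to take in order to obtain nearly its full price.

Kobylanski, Quenez and Rouy-Mironescu (2010) reduce the optimal double stopping
problem to a one stopping time problem, whose reward is itself the value of a
stopping problem. Their example is an exchange option on two Black--Scholes
assets, each exercised at its own stopping time. In their paper of 2011, $d$
stopping times lead to $d$ nested levels. The dual representation of Bender,
Schoenmakers and Zhang (2015) and the non-linear reduction of Grigorova, Quenez
and Yuan (2025) also use one level for each stopping time. Chen and Goldberg
(2026) trade accuracy against a different kind of depth, that of the conditional
expectations inside a one stopping time problem.

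For the exchange option itself, at zero interest rate, no nesting is needed:
deterministic dates are optimal (Proposition \ref{P:exch}). We study its
extension to $d$ correlated assets, where the holder receives the best of finitely
many portfolios of zero initial cost. Let $v$ be the price. Let $v_n$ be the best
value for a holder who writes a timetable of exercise dates at time $0$ and may
rewrite it at $n-1$ stopping times of her choice. Let $\Gamma(d,n)$ be the
supremum of $v/v_n$ over these options and over Bachelier markets with $d\ge2$
assets. We prove that, with absolute constants $c,C>0$,
$$
c\,d^{1/8}\le\Gamma(d,1)\le C\,d^{1/8},
$$
$$
\frac{c}{(\log d)^{3/4}}\Big(\frac{\sqrt d}{n}\Big)^{1/4}\le\Gamma(d,n)
\le C\Big(\frac{\sqrt d}{n}\Big)^{1/4}\qquad(1\le n\le\sqrt d).
$$
For Black--Scholes markets with $\sigma_i^2T\le1$, the lower bounds remain true
and $v\le d^{1/8+o(1)}v_1$. In both markets, a uniform grid of
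$\lceil C\sqrt d/\eps^2\rceil$ steps gives at least $(1-\eps)v$. So for these
options, at fixed relative accuracy, the $d$ levels of decision can be replaced by
$O(\sqrt d)$ levels, and this is optimal up to a factor $\log^3d$. We know of no
earlier estimate of these ratios.

The ratio $v/v_1$ is an adaptivity gap in the sense of Dean, Goemans and
Vondr\'ak (2008). Gupta, Nagarajan and Singla (2017) study such gaps for maxima of
linear functions, in the different setting of stochastic probing. The closest
antecedent of our example is the failure of decoupling in $\ell^\infty$; see
Garling (1990) and Cox and Geiss (2018). From it we take the idea of following a
branch of a tree according to the signs of past increments. There the tree uses
exponentially many coordinates. Here its nodes are encoded by random sign patterns
on a polynomial number of assets, which makes the gap a power of $d$.

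In Section 1 we revisit the exchange option and define the strategies. In Section
2 we prove the upper bounds. In Section 3 we construct the example which gives the
lower bounds.

\medskip
The horizon is $T=1$. The space $(\Omega,\F,(\F_t),P)$ satisfies the usual
conditions, $\F_0$ is trivial, and $W$ is an $\R^D$-valued $(\F_t)$-Brownian
motion. We write $T_0$ for the set of stopping times with values in $[0,1]$. For
vectors, $x\cdot y$ is the scalar product, $|x|$ is the Euclidean norm and $xy$ is
the coordinatewise product. The letters $c,C$ denote positive absolute constants
which may change from line to line.

\section{The exchange option revisited}

A {\em market} is given by unit vectors $u_1,\dots,u_d\in\R^D$ and volatilities
$\sigma_1,\dots,\sigma_d\in[0,1]$. Put
$$
B^i_t=u_i\cdot W_t,\qquad Y^i_t=\exp(\sigma_iB^i_t-\sigma_i^2t/2),\qquad
X^i_t=\int_0^tY^i_s\,dB^i_s .
$$
If $\sigma_i>0$, then $X^i=(Y^i-1)/\sigma_i$ is the gain on $1/\sigma_i$ shares of
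the Black--Scholes asset $Y^i$. If all the $\sigma_i$ vanish, then $X=B$ and we
speak of a {\em Bachelier market}.

An {\em option} is given by a finite nonempty set $\Pi\subset\R^d$ of portfolios.
For $\tau\in T_0^d$ write $X_\tau=(X^i_{\tau_i})_{i\le d}$. The payoff and the
price are
$$
g(x)=\max_{f\in\Pi}f\cdot x,\qquad v=\sup_{\tau\in T_0^d}E[g(X_\tau)].
$$
The function $g$ is subadditive and positively homogeneous. The choice
$\Pi=\{0,(\sigma_1,-\sigma_2)\}$ gives the at-the-money exchange option
$(Y^1_{\tau_1}-Y^2_{\tau_2})^+$.

\begin{Proposition}\label{P:exch}
For $x_1,x_2>0$, the supremum of $E[(x_1Y^1_{\tau_1}-x_2Y^2_{\tau_2})^+]$ over
$T_0^2$ is attained at one of the pairs $(1,1)$, $(1,0)$, $(0,1)$. If
$u_1\cdot u_2=0$, it is attained at $(1,1)$, and is the price of Margrabe (1978).
\end{Proposition}

\pf This is a classical comparison argument, as in Hajek (1985). Let $Q$ have
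density $Y^2_{\tau_2}$. Under $Q$, the ratio
$R_t=Y^1_{t\wedge\tau_1}/Y^2_{t\wedge\tau_2}$ is the stochastic exponential of a
martingale whose bracket has derivative
$$
|\sigma_1u_1\1_{\{t\le\tau_1\}}-\sigma_2u_2\1_{\{t\le\tau_2\}}|^2\le
a:=\max(|\sigma_1u_1-\sigma_2u_2|^2,\sigma_1^2,\sigma_2^2).
$$
By time change, $R_1$ is a standard geometric Brownian motion taken at a stopping
time not exceeding $a$. By Jensen's inequality, the expected reward
$E_Q[(x_1R_1-x_2)^+]$ is largest when this time equals $a$. This happens for one
of the three pairs, and for the first if $u_1\cdot u_2=0$.\fin

\begin{Definition}
We say that $\tau\in T_0^d$ uses {\em $n$ decisions} if there exist stopping times
$0=\theta_0\le\dots\le\theta_n=1$ and $\F_{\theta_p}$-measurable {\em timetables}
$t^p\in[0,1]^d$ such that, a.s.,
$$
\1_{\{t\le\tau_i\}}=\1_{\{t\le t^p_i\}}\quad\mbox{for all }i\le d,\ p<n
\mbox{ and }t\in\,]\theta_p,\theta_{p+1}].
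$$
We denote by $v_n$ the supremum of $E[g(X_\tau)]$ over these $\tau$. The
{\em Bermudan value} $b_n$ is the supremum over the $\tau\in T_0^d$ with values in
$\{0,1/n,\dots,1\}^d$.
\end{Definition}

\begin{Remark}\rm
We have $0\le b_1\le b_n\le v_n\le v$. The value $v_1$ is that of deterministic
dates, and $b_1=\max_AE[g(\1_AX_1)]$, where $A$ ranges over the subsets of
$\{1,\dots,d\}$. A holder who runs $n-1$ levels of the nested reduction,
exercising any number of assets at each level, and then fixes dates for the
remaining assets, uses $n$ decisions. In particular $v_{d+1}=v$. Our upper bounds
hold even for $b_n$, and our lower bounds hold even for $v_n$.
\end{Remark}

\section{The optimal $d$ stopping times problem}

Since $X_\tau$ is centered, a translation of $\Pi$ changes none of the values. In
this section we therefore suppose that $0\in\Pi$.

We shall use the following known results. Here $\eps$ is a vector of independent
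symmetric signs, and $\gamma,\gamma'$ are independent standard Gaussian vectors.
\begin{itemize}
\item[(G)] {\em Little Grothendieck theorem} (see Pisier (2012), Section 5). If
$z_1,\dots,z_d\in\R^D$ satisfy $|\sum\pm z_i|\le s$ for all signs, there is a
probability vector $\lambda$ such that
$|\sum h_iz_i|^2\le\frac\pi2s^2\sum\lambda_ih_i^2$ for all $h\in\R^d$.
\item[(B)] {\em Bednorz and Lata\l a} (2014, Theorem 1.1). If
$E\max_{f\in\Pi}f\cdot\eps\le b$, then $\Pi\subset\Pi'+\Pi''$ with
$\sup_{\Pi'}|f|_1\le Cb$ and $E\sup_{\Pi''}f\cdot\gamma\le Cb$.
\item[(SD)] {\em Sudakov and Dudley} (see Ledoux and Talagrand (1991)). Let $Z$ be
a finite centered Gaussian family, and let ${\cal N}(\delta)$ be the least number
of $L^2$-balls of radius $\delta$ which cover it. Then
$$c\sup_{\delta>0}\delta\sqrt{\log{\cal N}(\delta)}\le E\max Z\le
C\int_0^\infty\sqrt{\log{\cal N}(\delta)}\,d\delta .$$
\item[(MP)] {\em Maurey and Pisier} (see Pisier (1986), Chapter 2). If
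$\Phi:\R^D\to\R^d$ is $C^1$ and $\Phi'$ grows at most exponentially, then
$E[g(\Phi(\gamma)-E\Phi(\gamma))]\le\frac\pi2E[g(\Phi'(\gamma)\gamma')]$.
\end{itemize}

\subsection{Estimates on the reward}

\begin{Lemma}\label{L:basic}
We have $E[g(\eps)]\le4b_1$. Moreover $|\sum_i\pm f_iu_i|\le24b_1$ for every
$f\in\Pi$ and all signs.
\end{Lemma}

\pf Take $\eps$ independent of $X_1$ and let $A=\{i:\eps_i=1\}$. The signs
$\eps'_i=\eps_i\,{\rm sign}(X^i_1)$ are again independent, symmetric and
independent of $X_1$. The $i$-th coordinate of $\1_AX_1$ is
$(X^i_1+\eps'_i|X^i_1|)/2$. Conditioning on $\eps'$ gives
$$b_1\ge E[g(\1_AX_1)]\ge\tfrac12E[g(\kappa\eps')],\qquad\kappa_i=E|X^i_1|.$$
Here $\kappa_i=\frac2{\sigma_i}P(|B^i_1|\le\sigma_i/2)$, or $\sqrt{2/\pi}$ if
$\sigma_i=0$. In both cases $\kappa_i\ge1/2$. The function
$\kappa\mapsto E[g(\kappa\eps')]$ is convex and even in each coordinate, hence
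nondecreasing on $\R_+^d$. The first claim follows.

Fix $f\in\Pi$. Let $s$ be the maximum of $|\sum\eta_if_iu_i|$ over signs $\eta$,
and put $Z=\sum\eta_if_iX^i_1$ for a maximizing $\eta$. Each variable
$f\cdot(\1_AX_1)$ is centered, and its positive part is at most $g(\1_AX_1)$.
Hence $E|Z|\le4b_1$. By It\^o's isometry and (G),
$E[Z^2]\le\frac\pi2s^2\int_0^1e^tdt\le3s^2$. Also $E[ZW_1]=\sum\eta_if_iu_i$, so
$s=E[Z\zeta]$ for some standard normal variable $\zeta$. As
$E[\zeta^2\1_{\{|\zeta|>3\}}]<1/12$, we get
$$s\le3E|Z|+(3s^2/12)^{1/2}\le12b_1+s/2.\quad\Box$$

\begin{Lemma}\label{L:int}
Let $H^1,\dots,H^d$ be predictable, with $\int_0^1(H^i_t)^2dt\le a^2$ a.s.\ for
each $i$, and let $\xi^i=\int_0^1H^i\,dB^i$. Then
$$E[g(\xi)]\le C\,b_1\,(a^2E|\xi|^2)^{1/4}.$$
\end{Lemma}

\pf Put $\mu^2=E|\xi|^2$. We may suppose that $\mu>0$. We may also suppose that
$b_1>0$, since otherwise $\Pi=\{0\}$ by Lemma \ref{L:basic}. By that lemma and
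(G), for each $f\in\Pi$ the variable $f\cdot\xi$ is the final value of a
continuous martingale with bracket at most $Ca^2b_1^2$. The expected maximum of
$K$ such variables is therefore at most $Cab_1\sqrt{\log K}$.

Write each $f\in\Pi$ as $f'+f''$ according to (B), with $b=4b_1$. Let $\delta>0$.
By (SD), the vectors $f''$ are covered by at most $\exp(C/\delta^2)$ balls of
radius $\delta b_1$. Group the $f\in\Pi$ accordingly, and choose one
representative $\bar f\in\Pi$ in each group. Within a group,
$(f-\bar f)\cdot\xi\le2\delta b_1|\xi|+Cb_1|\xi|_\infty$. Hence
$$E[g(\xi)]\le Cb_1\,(a/\delta+\delta\mu+E|\xi|_\infty).$$
By the Burkholder--Davis--Gundy inequality,
$$(E|\xi|_\infty)^4\le\sum_iE[(\xi^i)^4]\le
C\sum_iE\Big[\Big(\int_0^1(H^i_t)^2dt\Big)^2\Big]\le Ca^2\mu^2.$$
It remains to take $\delta=\sqrt{a/\mu}$.\fin

\subsection{Reduction to $O(\sqrt d)$ exercise dates}

\begin{Theorem}\label{T:grid}
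For every market, every option and every $n\ge1$,
$$v-b_n\le C\,d^{1/4}\,n^{-1/2}\,b_1 .$$
In particular $b_n\ge(1-\eps)v$ as soon as $n\ge C^2\sqrt d/\eps^2$.
\end{Theorem}

\pf Let $\tau\in T_0^d$ and $\tau_i'=\lceil n\tau_i\rceil/n$. Then
$E[g(X_\tau)]\le b_n+E[g(X_\tau-X_{\tau'})]$. Put $I_0=\,]0,1]$ and
$I_j=\,]e^{j-1},e^j]$ for $j\ge1$. In $L^2$ we have
$X_\tau-X_{\tau'}=\sum_{j\ge0}\xi_j$, where
$$\xi_j^i=-\int_{\tau_i}^{\tau_i'}Y^i_t\,\1_{\{Y^i_t\in I_j\}}\,dB^i_t .$$
Since $\sigma_i\le1$, the process $Y^i$ visits $I_j$ with probability at most
$p_j$, where $p_0=1$ and $p_j=e^{-(j-1)^2/2}$ for $j\ge1$. Lemma \ref{L:int}
applies to $\xi_j$ with $a^2=e^{2j}/n$, and $E|\xi_j|^2\le d\,a^2p_j$. Thus
$$E[g(X_\tau-X_{\tau'})]\le Cb_1\,d^{1/4}n^{-1/2}\sum_{j\ge0}e^jp_j^{1/4},$$
and the series converges.\fin

\subsection{The value of fewer decisions}

\begin{Theorem}\label{T:upper}
\begin{itemize}
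\item[1)] In a Bachelier market, $v\le C(\sqrt d/n)^{1/4}\,b_n$ for every option
and $1\le n\le\sqrt d$.
\item[2)] In every market with $d\ge2$, $v\le d^{1/8}e^{C\sqrt{\log d}}\,b_1$ for
every option.
\end{itemize}
\end{Theorem}

\pf
\step1 We show that $b_{kn}\le\sqrt k\,b_n$ in a Bachelier market. Define
$$V_n(x,A)=g(x),\qquad
V_j(x,A)=\max_{A'\subset A}E[V_{j+1}(x+\1_{A'}B_{1/n},A')]\quad(0\le j<n).$$
The maximizers define a Bermudan strategy, so $V_0(0,\{1,\dots,d\})\le b_n$.

Let $\tau$ take its values in the grid of step $1/(kn)$. Let $\Delta_p$ be the
increment of $B$ over $[\frac p{kn},\frac{p+1}{kn}]$, and let
$A_p=\{i:\tau_i>\frac p{kn}\}$. Then $X_\tau=\sum_{l=0}^{k-1}\xi_l$, with
$\xi_l=\sum_{j=0}^{n-1}\1_{A_{jk+l}}\Delta_{jk+l}$. The sets $A_p$ decrease, and
$A_p$ is $\F_{p/(kn)}$-measurable. The vector $\sqrt k\Delta_p$ is independent of
$\F_{p/(kn)}$ and has the law of $B_{1/n}$. Backward induction gives
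$E[g(\sqrt k\,\xi_l)]\le V_0(0,\{1,\dots,d\})\le b_n$. Summing over $l$ proves the
claim.

By Theorem \ref{T:grid}, $v\le(\sqrt k+Cd^{1/4}(kn)^{-1/2})\,b_n$. The choice
$k=\lceil(\sqrt d/n)^{1/2}\rceil$ proves 1).

\step2 In a general market put $G=\max_AE[g(\1_AB_1)]$. By convexity and the
symmetry of $B_1$, we have $E[g(hB_1)]\le2|h|_\infty G$ for $h\in\R^d$. Apply (MP)
to $\1_AX_t$ and to $\1_A(B_t-X_t)$, seen as functions of $W_t/\sqrt t$. We obtain
\begin{equation}\label{E:MP}
\begin{aligned}
E[g(\1_AX_t)]&\le\pi\sqrt t\,G\,E\max_iY^i_t,\\
E[g(\1_A(B_t-X_t))]&\le\pi\sqrt t\,G\,E\max_i|Y^i_t-1|.
\end{aligned}
\end{equation}
Let $p=2+\log d$ and $t\le1/p$. From $|e^z-1|\le|z|e^{|z|}$ and the
Cauchy--Schwarz inequality, $\|Y^i_t-1\|_p\le C\sqrt{pt}$. As $d^{1/p}\le e$, it
follows that $E\max_i|Y^i_t-1|\le C\sqrt{pt}$. Take $t=c/p$ with $c$ small, and
$A$ attaining $G$. Since $E[g(\1_AX_t)]\le b_1$ by Jensen's inequality,
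$$\sqrt t\,G\le E[g(\1_AX_t)]+E[g(\1_A(B_t-X_t))]\le b_1+\sqrt t\,G/2.$$
Hence $G\le C\sqrt{\log d}\;b_1$.

\step3 The moments of order $1+\sqrt{2\log d}$ give
$E\max_iY^i_t\le\Lambda:=e^{\sqrt{2\log d}}$ for $t\le1$. If $\tau$ takes its
values in the grid of step $1/k$, then $X_\tau=\sum_{j<k}h_jX^{(j)}$. Here
$h_j^i=\1_{\{\tau_i>j/k\}}Y^i_{j/k}\ge0$, and $X^{(j)}$ is independent of
$\F_{j/k}$ with the law of $X_{1/k}$. By convexity and (\ref{E:MP}),
$$b_k\le k\Lambda\max_AE[g(\1_AX_{1/k})]\le\pi\Lambda^2\sqrt k\,G .$$
Step 2 and Theorem \ref{T:grid}, with $k=\lceil d^{1/4}\rceil$, prove 2).\fin

\section{Example: an option on a tree of portfolios}

\begin{Theorem}\label{T:lower}
Let $d\ge2$ and $n\ge1$. Each of the following holds for some option in some
Bachelier market with $d$ assets:
$$
1)\quad v\ge c\,d^{1/8}\,v_1>0;\qquad\qquad
2)\quad v\ge\frac{c}{(\log d)^{3/4}}\Big(\frac{\sqrt d}n\Big)^{1/4}v_n>0 .
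$$
Each also holds in some Black--Scholes market with an invertible correlation
matrix and positive volatilities, which are small depending on $d$ and $n$.
\end{Theorem}

\subsection{Construction of the option}

Fix positive integers $q,r,n$, put $N=qr$, and suppose that
\begin{equation}\label{E:par}
n\le N,\qquad 8N\le2^r .
\end{equation}
This forces $N\ge6$. Take $N$ independent Brownian motions $W^{jl}$, for $j\le q$
and $l\le r$, and $N$ copies of each one. The market has the $N^2$ assets
$X^{jlk}=W^{jl}$, $k\le N$.

A {\em node} is a word $\alpha=\alpha_1\dots\alpha_{|\alpha|}$ of length
$0\le|\alpha|\le q$, with letters
$\alpha_j=(\alpha_{jl})_{l\le r}\in\{-1,1\}^r$. The empty word is the root, and
the words of length $q$ are the leaves. We write $\alpha\preceq\beta$ if $\alpha$
is a prefix of $\beta$. The {\em segment} $[\alpha,\beta[$ then consists of the
$|\beta|-|\alpha|$ nodes $\eta\ne\beta$ with $\alpha\preceq\eta\preceq\beta$. A
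{\em tree} is a nonempty set of nodes closed under taking prefixes.

To each node $\alpha$ other than a leaf, and to each $l\le r$, we attach a
{\em key} $z(\alpha,l)\in\{-1,1\}^N$, to be chosen below. To each node $\beta$ we
attach the portfolio
$$
f^\beta_{jlk}=\frac1N\,\beta_{jl}\,z_k(\beta_1\dots\beta_{j-1},l)
\quad\mbox{if }j\le|\beta|,\qquad f^\beta_{jlk}=0\quad\mbox{otherwise}.
$$
The option is $\Pi=\{f^s:s\mbox{ is a leaf}\}$.

\begin{Proposition}\label{P:good}
For any choice of the keys, $v\ge\sqrt{Nr/(2\pi)}$.
\end{Proposition}

\pf We build $\tau$ and a random leaf $s$ together. At time $(j-1)/q$ the letters
$s_1,\dots,s_{j-1}$ are known. For each $l$, put $z=z(s_1\dots s_{j-1},l)$, and
let $\eta$ be a sign taken by a proportion $\rho\ge1/2$ of the coordinates of $z$.
Set $\tau_{jlk}=j/q$ if $z_k=\eta$, and $\tau_{jlk}=(j-1)/q$ otherwise. With
$\Delta=W^{jl}_{j/q}-W^{jl}_{(j-1)/q}$, put $s_{jl}=\eta\,{\rm sign}(\Delta)$.
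The contribution of $(j,l)$ to $f^s\cdot X_\tau$ is
$$s_{jl}\Big(\frac1N\sum_kz_k\Big)W^{jl}_{(j-1)/q}+\rho\,|\Delta| .$$
The first term is centered, and the second has expectation at least
$(2\pi q)^{-1/2}$. Summing over the $N$ pairs $(j,l)$ gives the result.\fin

We now choose the keys so that a given set of unexercised assets can match only
few of them. For $y\in\R^{N^2}$ define the {\em weight}
$$
w_y(\alpha)=\sum_{l\le r}\Big(\frac1N\sum_kz_k(\alpha,l)\,y_{|\alpha|+1,l,k}\Big)^2,
$$
with $w_y=0$ on the leaves. The weight of a set of nodes is the sum of their
weights. Note that $w_y(\alpha)\le r$ when $|y|_\infty\le1$. By the
Cauchy--Schwarz inequality, for $\alpha\preceq\beta$,
\begin{equation}\label{E:CS}
((f^\beta-f^\alpha)\cdot y)^2\le r\,(|\beta|-|\alpha|)\,w_y([\alpha,\beta[).
\end{equation}
The next lemma is a union bound over trees, of a kind used in compressed sensing
(Baraniuk, Cevher, Duarte and Hegde (2010)).

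\begin{Lemma}\label{L:keys}
Let $M\le2^r$ be a positive integer. The keys can be chosen so that, for every
tree $S$ and all $y^1,\dots,y^M\in[-1,1]^{N^2}$,
$$\sum_{\alpha\in S}\max_{p\le M}w_{y^p}(\alpha)\le4MN+16|S|/q .$$
\end{Lemma}

\pf The left side is convex in $(y^1,\dots,y^M)$, so it suffices to treat the
$2^{MN^2}$ families of sign vectors. Choose the keys independently and uniformly.
A sum $\zeta$ of $N$ independent signs, divided by $\sqrt N$, satisfies
$E[e^{\zeta^2/4}]\le\sqrt2$. So for fixed $y^p$ and $\alpha$,
$$E\Big[\exp\Big(\frac N4\max_pw_{y^p}(\alpha)\Big)\Big]\le M2^{r/2}\le2^{3r/2}.$$
Different nodes have independent keys. For a fixed tree with $k$ nodes, the
inequality therefore fails with probability at most $2^{3rk/2}e^{-MN^2-4rk}$.

Such a tree is determined by listing its nodes in breadth-first order and marking
which $k-1$ of their at most $2^rk$ children belong to it. So there are at most
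$\binom{2^rk}{k-1}\le(e2^r)^k$ such trees. The total probability of failure is at
most
$$(2/e)^{MN^2}\sum_{k\ge1}\big(e\,2^{5r/2}e^{-4r}\big)^k<1.\quad\Box$$

Let $m$ be the smallest power of $2$ with $m\ge2n-1$. Then $m<4n$, and $m=1$ if
$n=1$. From now on the keys are those of Lemma \ref{L:keys} with $M=2m$, which is
allowed by (\ref{E:par}).

\subsection{Strategies with few decisions}

\begin{Proposition}\label{P:bad}
For this option,
$$v_n\le C\big(r\sqrt n+\sqrt N\,(\log N)^{3/2}\big).$$
If $n=1$ and $q=r$, then $v_1\le Cr$.
\end{Proposition}

The idea is that the keys matched by the holder lie in a tree of polynomial size.
Inside this tree there are too few portfolios to choose from, and outside it the
portfolios hardly move. The main gain comes from the one letter with which a leaf
exits the tree, and it is collected once for each decision.

\medskip
\pf Let $\tau$ use $n$ decisions. Add the dates $k/n$, $0<k<n$, to the decision
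times, keeping at each new date the timetable in force. Repeat the date $1$ if
necessary. We obtain decision times $0=\theta_0\le\dots\le\theta_m=1$ with
$\theta_{p+1}-\theta_p\le1/n$, and timetables $t^p$. Put
$$x(t)=(X^i_{t\wedge\tau_i})_i,\qquad y(t)=(\1_{\{t\le\tau_i\}})_i,\qquad
Z_t(\alpha)=f^\alpha\cdot x(t).$$
For $\alpha\preceq\beta$, the martingale $Z(\alpha,\beta):=Z(\beta)-Z(\alpha)$
satisfies
\begin{equation}\label{E:br}
d\langle Z(\alpha,\beta)\rangle_t=w_{y(t)}([\alpha,\beta[)\,dt .
\end{equation}

\step1 {\em The trees $S_p$.} For $p<m$, let $y^p(t)=(\1_{\{t\le t^p_i\}})_i$ and
$x^p=x(\theta_p)/|x(\theta_p)|_\infty$, with $0/0=0$. Define the
$\F_{\theta_p}$-measurable weight
$$\omega_p(\alpha)=\max\Big(w_{x^p}(\alpha),\int_0^1w_{y^p(t)}(\alpha)\,dt\Big).$$
Apply Lemma \ref{L:keys} to the $2m$ vectors $x^p,y^p(t)$ and integrate in $t$.
For every tree $S$,
\begin{equation}\label{E:tame}
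\sum_{\alpha\in S}\max_{p<m}\omega_p(\alpha)\le8mN+16|S|/q .
\end{equation}
Say that $[\alpha,\beta[$ {\em hangs from} $S$ if $\alpha\notin S$ and the parent
of $\alpha$ is in $S$. Let $S_{-1}$ consist of the root. To obtain $S_p$, start
from $S_{p-1}$. As long as some segment hanging from the current tree has
$\omega_p$-weight greater than $32/q$ times its number of nodes, adjoin the first
such segment in a fixed order. The trees $S_p$ increase, $S_p$ is
$\F_{\theta_p}$-measurable, and
\begin{equation}\label{E:light}
\omega_p([\alpha,\beta[)\le32(|\beta|-|\alpha|)/q\quad
\mbox{if $[\alpha,\beta[$ hangs from $S_p$.}
\end{equation}
The adjoined segments are disjoint. For $S=S_{m-1}$, (\ref{E:tame}) thus gives
$32(|S|-1)/q\le8mN+16|S|/q$. Consequently
$$|S_p|\le mNq/2+2\le N^4\le2^{4r}.$$

\step2 {\em Deviation bounds.} For $p<p'\le m$ and $\alpha\preceq\beta$, put
$L=|\beta|-|\alpha|$, and let $\Delta_{p,p'}(\alpha,\beta)$ be the increment of
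$Z(\alpha,\beta)$ between $\theta_p$ and $\theta_{p'}$. We claim that, outside an
event $\cal B$ of probability at most $3N^{-2}$, all the following bounds hold:
\begin{align}
\Delta_{p,p'}(\alpha,\beta)&\le C\sqrt{rL(p'-p)(\log N)/n}
&&\mbox{if }\beta\in S_p,\label{E:1}\\
\Delta_{p,p+1}(\alpha,\beta)&\le Cr/\sqrt n
&&\mbox{if }\alpha\in S_p\mbox{ and }L=1,\label{E:2}\\
\Delta_{p,p+1}(\alpha,\beta)&\le CL\sqrt{r/q}
&&\mbox{if $[\alpha,\beta[$ hangs from $S_p$.}\label{E:3}
\end{align}
Condition on $\F_{\theta_p}$, which fixes $S_p$. An increment whose bracket is at
most $V$ exceeds $\sqrt{2Vh}$ with conditional probability at most $e^{-h}$. We
use (\ref{E:br}), together with (\ref{E:light}) in the third case, and make the
following choices.
\begin{itemize}
\item For (\ref{E:1}), take $V=rL(p'-p)/n$ and $h=14\log N$. There are at most
$m^2N^8\le16N^{10}$ cases.
\item For (\ref{E:2}), take $V=r/n$ and $h=8r$. There are at most
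$mN^42^r\le2^{6r}$ cases.
\item For (\ref{E:3}), take $V=32L/q$ and $h=10rL$. For each $L\ge1$ there are at
most $2^{6r+rL}$ cases.
\end{itemize}
Each of the three union bounds is at most $N^{-2}$, which proves the claim.

Let $R=\max_{j,l}\sup_{t\le1}|W^{jl}_t|$, so that $E[R^2]\le C\log N$. Since
$|f^s|_1=N$, we have $g(X_\tau)\le NR$, and therefore
\begin{equation}\label{E:B}
E[g(X_\tau)\1_{\cal B}]\le C\sqrt{\log N}.
\end{equation}

\step3 {\em Decomposition along a leaf.} We work outside $\cal B$ and fix a leaf
$s$. For $p<m$, let $s(p)$ be the longest prefix of $s$ in $S_p$, and let $s^+(p)$
be the prefix of length $\min(|s(p)|+1,q)$. Put $s^+(m)=s$. The lengths of both
prefixes are nondecreasing in $p$. With $\emptyset$ denoting the root, write
$Z_1(s)=J_1+J_2+J_3$, where
\begin{gather*}
J_1=\sum_{p<m}\Delta_{p,p+1}(\emptyset,s(p)),\qquad
J_2=\sum_{p<m}\Delta_{p,p+1}(s(p),s^+(p)),\\
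J_3=\sum_{p<m}\Delta_{p,p+1}(s^+(p),s).
\end{gather*}
By (\ref{E:2}), $J_2\le Cr\sqrt n$.

For $J_3$, cut each segment at the nodes $s^+(p')$ and exchange the sums:
$$J_3=\sum_{p<m}\Big(Z_{\theta_p}(s^+(p),s^+(p+1))
+\Delta_{p,p+1}(s^+(p),s^+(p+1))\Big).$$
Let $L_p=|s^+(p+1)|-|s^+(p)|$, so that $\sum L_p\le q$. If $L_p\ge1$, the segment
$[s^+(p),s^+(p+1)[$ hangs from $S_p$. By (\ref{E:CS}) and (\ref{E:light}), the
first term in the parentheses is at most $|x(\theta_p)|_\infty L_p\sqrt{32r/q}$.
The second is bounded by (\ref{E:3}). Hence
\begin{equation}\label{E:J3}
J_3\le C\sqrt N\,\big(1+\max_{p<m}|x(\theta_p)|_\infty\big)\le C\sqrt N\,(1+R).
\end{equation}

For $J_1$ we use the dyadic decomposition of Rademacher and Menshov. For
$1\le p<m$, let $\nu(p)$ be the largest power of $2$ dividing $p$. Start from an
integer $p'<m$ and iterate $p\mapsto p-\nu(p)$ until $0$ is reached. The positive
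integers visited are exactly those with $p\le p'<p+\nu(p)$. Cutting
$[\emptyset,s(p')[$ at the corresponding nodes, and summing over $p'$, gives
$$J_1=\Delta_{0,m}(\emptyset,s(0))
+\sum_{p=1}^{m-1}\Delta_{p,p+\nu(p)}\big(s(p-\nu(p)),s(p)\big).$$
Each term is bounded by (\ref{E:1}). The first is at most $C\sqrt{N\log N}$. For
a given power $\nu<m$, there are $m/(2\nu)$ integers $p$ with $\nu(p)=\nu$. Their
segments are disjoint, so their lengths sum to at most $q$. By the Cauchy--Schwarz
inequality, these terms contribute at most
$$C\sqrt{r\nu(\log N)/n}\;\sqrt{qm/(2\nu)}\le C\sqrt{N\log N}.$$
There are $\log_2m\le\log_2(4N)$ values of $\nu$, so
$J_1\le C\sqrt N(\log N)^{3/2}$.

These bounds hold for all the leaves at once. With (\ref{E:B}), they prove the
first assertion.

\step4 {\em Deterministic dates.} Let $n=1$ and $q=r$, so that $m=1$ and $N=r^2$.
Then $J_2\le Cr$. Since $x(\theta_0)=0$, (\ref{E:J3}) gives $J_3\le Cr$. Moreover
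$J_1\le\max_{\alpha\in S_0}Z_1(\alpha)$, and this maximum is nonnegative because
$Z_1(\emptyset)=0$. By (\ref{E:B}), it remains to show that its expectation is at
most $Cr$.

Now $\tau$, $\omega_0$ and $S_0$ are deterministic. The family $Z_1$ is Gaussian,
and $Z_1(\alpha,\beta)$ has variance $\omega_0([\alpha,\beta[)$. Its
$L^2$-diameter is at most $2\sqrt N=2r$. Fix an integer $1\le K\le r$. Choose $K$
branches from the root to a leaf, one after the other, each covering as much new
$\omega_0$-weight as possible. Their union $U$ has at most $2Kq$ nodes, so
$\omega_0(U)\le40N$ by (\ref{E:tame}). By the greedy choice, every branch has
weight at most $40N/K$ outside $U$.

If $\alpha'$ is the longest prefix in $U$ of a node $\alpha$, then
$Z_1(\alpha',\alpha)$ therefore has variance at most $r+40N/K\le41N/K$. Along each
chosen branch, $\omega_0([\emptyset,\alpha'[)$ lies in $[0,N]$, and we cut this
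interval into $K$ equal parts. This splits all the nodes into at most $K^2$
classes, of $L^2$-diameter at most $(2\sqrt{41}+1)\sqrt{N/K}\le14r/\sqrt K$.

For the family $(Z_1(\alpha))_{\alpha\in S_0}$ we thus have
${\cal N}(\delta)\le(Cr/\delta)^4$ when $14\sqrt r\le\delta\le2r$. For every
$\delta$ we also have ${\cal N}(\delta)\le|S_0|\le2^{4r}$. By (SD),
$$E\max_{\alpha\in S_0}Z_1(\alpha)\le C\sqrt r\,\sqrt r
+C\int_0^{2r}\sqrt{\log(Cr/\delta)}\,d\delta\le Cr.\quad\Box$$

\subsection{Proof of Theorem \ref{T:lower}}

If $d$ is bounded, or if $n\ge\sqrt d/2$ in 2), take $g(x)=x_1^+$ and decrease
$c$. Otherwise we use the option above with $N^2\le d$, and add $d-N^2$ assets
which no portfolio holds. In both cases below $v>0$, so $v_n\ge b_1>0$ by Theorem
\ref{T:grid}.

For 1), take $q=r=\lfloor d^{1/4}\rfloor$. Condition (\ref{E:par}) holds for large
$d$. Propositions \ref{P:good} and \ref{P:bad} give $v\ge cr^{3/2}$ and
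$v_1\le Cr$.

For 2), put
$$\ell=(\log d)^{3/2},\qquad r=\lceil\ell\,(\sqrt d/n)^{1/2}\rceil,\qquad
q=\lfloor\sqrt d/r\rfloor .$$
For large $d$, uniformly in $n<\sqrt d/2$, we have $\ell\le r\le\sqrt d/2$. Hence
$\sqrt d/2\le N\le\sqrt d$ and (\ref{E:par}) holds. The two propositions give
$v\ge cd^{1/4}\sqrt r$ and $v_n\le C\ell d^{1/4}$. Therefore
$$v/v_n\ge c\sqrt r/\ell\ge c\,\ell^{-1/2}(\sqrt d/n)^{1/4}.$$

Finally, nothing above requires the filtration to be generated by the $W^{jl}$, so
we may take $D\ge d$. Consider a second market, with linearly independent unit
vectors $\tilde u_i$ and a common volatility $\sigma>0$. Then
$$\sup_{\tau\in T_0^d}E|\tilde X_\tau-X_\tau|^2\le
\sum_iE\int_0^1|\tilde Y^i_t\tilde u_i-u_i|^2dt,$$
which tends to $0$ as $\sigma\to0$ and $\tilde u_i\to u_i$. The payoff $g$ is
Lipschitz, and the classes of strategies depend only on the filtration. So the
values in the second market converge to $v$ and $v_n$. Both inequalities persist
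with $c/2$ in place of $c$.\fin

\begin{Remark}\rm
The example uses exponentially many portfolios, and some such growth is
unavoidable. In a Bachelier market, the first paragraph of the proof of Lemma
\ref{L:int}, with $a=1$, gives $v\le C\sqrt{\log|\Pi|}\,b_1$. A ratio of order
$d^{1/8}$ thus requires $|\Pi|\ge\exp(cd^{1/4})$. We do not know whether the
logarithm in Theorem \ref{T:lower}, 2) can be removed, or whether Theorem
\ref{T:upper}, 1) holds in Black--Scholes markets.
\end{Remark}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baraniuk, R., Cevher, V., Duarte, M. and Hegde, C. (2010). Model-based
compressive sensing. {\em IEEE Trans. Inform. Theory} 56.
\item Bednorz, W. and Lata\l a, R. (2014). On the boundedness of Bernoulli
processes. {\em Ann. of Math.} 180; arXiv:1305.4292.
\item Bender, C., Schoenmakers, J. and Zhang, J. (2015). Dual representations for
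general multiple stopping problems. {\em Math. Finance} 25; arXiv:1112.2638.
\item Chen, Y. and Goldberg, D. A. (2026). Polynomial-time algorithm for optimal
stopping with fixed accuracy. {\em Stochastic Systems}; arXiv:1807.02227.
\item Cox, S. and Geiss, S. (2018). On decoupling in Banach spaces.
arXiv:1805.12377.
\item Dean, B., Goemans, M. and Vondr\'ak, J. (2008). Approximating the stochastic
knapsack problem: the benefit of adaptivity. {\em Math. Oper. Res.} 33.
\item Garling, D. J. H. (1990). Random martingale transform inequalities. In
{\em Probability in Banach Spaces 6}, Birkh\"auser.
\item Grigorova, M., Quenez, M.-C. and Yuan, P. (2025). The non-linear multiple
stopping problem: between the discrete and the continuous time. arXiv:2504.13503.
\item Gupta, A., Nagarajan, V. and Singla, S. (2017). Adaptivity gaps for
stochastic probing: submodular and XOS functions. In {\em Proc. SODA 2017}.
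\item Hajek, B. (1985). Mean stochastic comparison of diffusions.
{\em Z. Wahrsch. Verw. Gebiete} 68.
\item Kobylanski, M., Quenez, M.-C. and Rouy-Mironescu, E. (2010). Optimal double
stopping time problem. {\em C. R. Acad. Sci. Paris, Ser. I} 348, 65--69;
arXiv:0909.3363.
\item Kobylanski, M., Quenez, M.-C. and Rouy-Mironescu, E. (2011). Optimal
multiple stopping time problem. {\em Ann. Appl. Probab.} 21, 1365--1399.
\item Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}.
Springer.
\item Margrabe, W. (1978). The value of an option to exchange one asset for
another. {\em J. Finance} 33.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces.
In {\em Probability and Analysis}, Lecture Notes in Math. 1206, Springer.
\item Pisier, G. (2012). Grothendieck's theorem, past and present.
{\em Bull. Amer. Math. Soc.} 49.
\end{list}}

\end{document}
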